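# A sharp order barrier for discrete adjoints of BDF methods, and adjoint-consistent multistep schemes of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse automatic differentiation of a variable-stepsize backward differentiation formula (BDF) gives discrete adjoints that in general fail to converge pointwise. We determine how far this can be repaired by changing the formulas. Let a linear scheme with quadrature weights of size $O(h)$ agree with the BDF method of order $p$, $2\le p\le6$, on both sides of a stepsize change that takes boundedly many steps. If its states and discrete adjoints converge in the maximum norm with integer orders of at least two, we prove that these orders add up to at most $p+2$. Its optimal controls have order at most $\lfloor p/2\rfloor+1$. We construct variable-stepsize BDF formulas that attain both bounds and keep order $p$ for the optimal value. They require stepsize ratios in a fixed neighbourhood of one and a grid graded at both ends. A second family of schemes reaches any prescribed order for states, adjoints and controls on an arbitrary grid, once $O(\log(1/h))$ nodes have been inserted near its ends. The convergence results concern smooth problems, and the control problems are unconstrained and coercive. Both families need one implicit solve per step and are stable, uniformly in the stiffness, for symmetric dissipative linear problems.

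## 1 Introduction

Let $y$ solve the initial value problem

$$\dot y=f(t,y),\qquad y(t_s)=y_s,\tag{1}$$

and let $J(y(t_f))$ be a quantity of interest. Its sensitivity to perturbations of the right hand side is the solution of the adjoint equation

$$\dot\lambda=-f_y(t,y)^T\lambda,\qquad \lambda(t_f)=J'(y(t_f))^T.\tag{2}$$

Direct methods of optimal control discretize (1) and differentiate the discrete scheme in reverse mode. If there is one control value at each node, the accuracy of the computed control depends on the pointwise accuracy of the resulting discrete adjoints.

For Runge–Kutta methods this is governed by the order conditions of Hager [4]. The discrete adjoints of multistep methods are in general inconsistent with (2), see Sandu [13] and, for equidistant grids, Albi, Herty and Pareschi [1]. Beigel, Mommer, Wirsching and Bock [2] interpreted the discrete adjoints of BDF methods as the jumps of a step function that approximates the *weak adjoint* $\int_{t_s}^t\lambda$. For constant order and stepsize they proved first-order convergence of the discrete adjoints at interior times. Their computations show oscillations of size $O(1)$ at both ends of the interval and wherever the stepsize or the order changes.

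Lang and Schmitt obtained higher orders with Peer two-step methods. For constant stepsizes they supplied BDF3 with boundary steps that give the orders $(3,2)$ for state and adjoint, and found $(3,3)$ out of reach in their setting [8]. For variable stepsizes they constructed four-stage methods with order pairs $(3,3)$ and $(4,3)$ [9,10]. Both papers describe the higher-order approximation of adjoints by discretize-then-optimize as an apparently unsolved problem for multistep methods.

We solve this problem for formulas of BDF type, with three results.

* **A barrier (Theorem 1).** The oscillations seen in [2] reflect a conservation law. No linear formulas with weights of size $O(h)$ can change the stepsize of BDF$p$ within boundedly many steps and give controls of order above $\lfloor p/2\rfloor+1$. The same holds for starting procedures with boundedly many steps.
* **Schemes that attain it (Theorems 2–4).** They reduce to BDF$p$ where the grid is equidistant. They require stepsize ratios in a fixed interval around one and grading at the ends.
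* **Every order on every grid (Corollary 2).** If agreement with BDF$p$ is given up, neither the order nor the stepsize ratios are restricted. Only a logarithmic refinement at the ends is needed.

For smooth problems, with coercivity and without constraints in the case of control, the modified BDF methods have the following orders.

| $p$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| states of (1) | 2 | 3 | 3 | 4 | 4 |
| discrete adjoints, optimal controls | 2 | 2 | 3 | 3 | 4 |
| final state of (1), optimal value | 2 | 3 | 4 | 5 | 6 |

Several ingredients have precedents. Our exactness conditions correspond to Butcher's simplifying assumptions $C$ and $D$ [5]. Lang and Schmitt observed that combined state and adjoint conditions produce Hankel matrices and a stepsize-independent matrix [9, Lemma 3.1, Corollary 3.1]. The barrier is related to the fact that diagonal-norm summation-by-parts operators have boundary order at most half their interior order [7,11]. Superconvergence of outputs through adjoint consistency is known from [6]. That many steps allow high order together with good stability is known for constant stepsizes [3].

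Section 2 introduces the schemes and their flux, and Section 3 proves the barrier. Section 4 contains the construction and Section 5 the convergence analysis, including stiff problems. Section 6 gives a second-order scheme in closed form.

## 2 Multistep schemes and their discrete adjoints

We write $\mathcal P_k$ for the polynomials of degree at most $k$. A function is identified with its sequence of nodal values when a matrix acts on it. Scalar matrices act componentwise on vector-valued sequences.

### 2.1 Formulas of BDF type

A *formula of BDF type* is a constant-stepsize method

$$\sum_{i=0}^s\alpha_iy_{n-i}=hf(t_n,y_n)$$

whose symbol $\delta(\zeta)=\sum_i\alpha_i\zeta^i$ satisfies

$$\delta(\zeta)\notin(-\infty,0]\quad\text{for }|\zeta|\le1,\ \zeta\ne1.\tag{3}$$

It has order $p\ge1$ if $\delta(e^{-z})=z+cz^{p+1}+O(z^{p+2})$ with $c\neq0$. The BDF methods have $\delta(\zeta)=\sum_{j=1}^p(1-\zeta)^j/j$, and they satisfy (3) for $p\le6$ [5, Chapter V].

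Write $\delta=(1-\zeta)\beta$ with $\beta(\zeta)=\sum_j\beta_j\zeta^j$. Then $\beta(1)=1$, $\alpha_0>0$, and $\beta$ has no zero in the closed unit disc. Hence the Taylor coefficients of $1/\beta$ decay geometrically. The lower triangular Toeplitz matrices of $\delta$ and $\beta$ are denoted by $A^0$ and $B^0$.

### 2.2 Reverse differentiation

A *linear scheme* with nodes $t_1,\dots,t_N$ has the form

$$Ay=a_sy_s+W\mathbf f,\qquad \mathbf f_n=f(t_n,y_n),\qquad y_{\rm f}=a_f^Ty.\tag{4}$$

Here $A=(a_{ij})$ is invertible, $A\mathbb 1=a_s$ and $a_f^T\mathbb 1=1$, and $y_{\rm f}$ approximates $y(t_f)$. The coefficients do not depend on the problem. The matrices need not be triangular, so implicit Runge–Kutta restarts are included. With

$$\gamma=A^{-T}a_f,\qquad b=W^T\gamma,$$

we have $y_{\rm f}=y_s+\sum_n b_n\mathbf f_n$. We call the $b_n$ the *weights* and assume that they are nonzero.

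Reverse differentiation computes the gradient $\mu_n$ of $J(y_{\rm f})$ with respect to a perturbation of $\mathbf f_n$. This is the jump of the discrete weak adjoint of [2]. We define the *discrete adjoint* by

$$\lambda_n=\mu_n/b_n.$$

No other normalization converges faster. Indeed, suppose that $\mu_n/\tilde b_n$ converges with order $k$ for all smooth problems, with $\tilde b_n$ independent of the problem. The case $f=0$, $J(y)=y$ gives $b_n/\tilde b_n=1+O(h^k)$, so $\lambda_n$ converges with order $k$ as well.

### 2.3 The flux across a cut

The *flux* of $A$ between the indices $n$ and $n+1$ is

$$\Phi_n(z,y)=-\sum_{i>n\ge j}a_{ij}\,z_i^Ty_j .$$

Suppose that $a_{ij}=0$ whenever $i\le m<j$ or $i\le n<j$, as is always the case for lower triangular $A$. Cancelling common terms gives Green's identity

$$\sum_{m<i\le n}\big[z_i^T(Ay)_i-(A^Tz)_i^Ty_i\big]=\Phi_n(z,y)-\Phi_m(z,y).\tag{5}$$

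Let $\Phi^0_n$ be the flux of $A^0$, and put $T(x)=x/(1-e^{-x})$ and $D=d/dt$.

**Lemma 1.** *Let $\delta$ have order $p$ and let the nodes be equidistant with spacing $h$. For polynomials with $\deg\psi+\deg\phi\le p$,*

$$\Phi^0_n(\psi,\phi)=\big(T(hD)(\psi\phi)\big)(t_n)+c\,h^p\sum_{j=0}^p(-1)^j\psi^{(j)}(t_n)\phi^{(p-j)}(t_n).\tag{6}$$

*Proof.* We may take $h=1$ and $t_n=0$. Summing a geometric series gives

$$\Phi_n^0(e^{xt},e^{zt})=\frac{\delta(e^{-z})-\delta(e^{x})}{1-e^{-(x+z)}}=T(x+z)\Big[1+c\sum_{j=0}^p(-x)^jz^{p-j}+\dots\Big],$$

where the omitted terms have total degree above $p$. Now compare the Taylor coefficients of total degree at most $p$. ∎

The first term of (6) depends only on the product $\psi\phi$. The second does not, and it changes with $h$. This is the source of the barrier.

## 3 An order barrier for changes of the stepsize

Two test problems suffice. For a polynomial $\phi$, let $y^\phi$ be the numerical solution of $\dot y=\dot\phi$, $y(t_s)=\phi(t_s)$. For a polynomial $\psi$, consider

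$$\dot x_1=0,\qquad \dot x_2=-\dot\psi\,x_1,\qquad J=\psi(t_f)x_1+x_2 .$$

Its exact adjoint is $(\psi,1)$. The first component $\lambda^\psi$ of its discrete adjoint is given by

$$A^Tz=\psi(t_f)a_f-\big(b_n\dot\psi(t_n)\big)_n,\qquad b_n\lambda^\psi_n=(W^Tz)_n.\tag{7}$$

For integers $R,Q\ge1$ put

$$E_y=\max_{\phi\in\{t^{R-1},t^R\}}\max_n|y_n^\phi-\phi(t_n)|,\qquad E_\lambda=\max_{\psi\in\{t^{Q-1},t^Q\}}\max_n|\lambda_n^\psi-\psi(t_n)|.$$

A set $S$ of consecutive indices is a *uniform stretch* with stepsize $h$ if:

* its nodes increase with constant spacing $h$;
* the rows and columns of $A$ and $W$ with index in $S$ are those of $A^0$ and $hI$;
* no entry of $A$ or $W$ joins an index below $S$ to an index above $S$;
* $a_s$ is supported below $S$ and $a_f$ above $S$.

We place the change of stepsize at time zero.

**Theorem 1.** *Let $\delta$ be a formula of BDF type of order $p$, and let $R+Q=p+1$. Fix $C_0\ge1$ and $\vartheta>0$ with $\vartheta\ne1$. There are $c_0,L_0>0$ such that the following holds for $0<h\le L\le L_0$.*

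*Let a scheme (4) have a uniform stretch $S_-$ with stepsize $h$ and a later one $S_+$ with stepsize $\vartheta h$. Suppose that each covers a time interval of length at least $1/C_0$, and that $|b_n|\le C_0h$ on both. Suppose that the nodes from the last of $S_-$ to the first of $S_+$ lie in $[-L,L]$, and that their weights satisfy $\sum|b_n|\le C_0L$. Then*

$$L^{Q-1}E_y+L^{R-1}E_\lambda\ \ge\ c_0h^p.\tag{8}$$

*For $R\ge2$, (8) also holds for a starting procedure. In that case $t_s=0$, the stretch $S_-$ is absent, $\vartheta=1$ is allowed, and the hypothesis involving $L$ concerns all nodes up to the first of $S_+$.*

We draw the consequences before proving the theorem. Control problems are discretized with one independent control value per node.

**Corollary 1.** *Let $p\ge2$, and consider schemes as in Theorem 1 with $h\to0$ and $L=O(h)$.*

1. *If states and discrete adjoints converge in the maximum norm with integer orders $R',Q'\ge2$ for all smooth problems, then $R'+Q'\le p+2$. For a starting procedure we assume $R'\ge3$.*
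2. *There is a smooth, unconstrained, strongly convex linear-quadratic control problem whose discrete controls have a maximal nodal error of at least $c\,'h^{\lfloor p/2\rfloor+1}$, with $c\,'>0$.*

*Proof.* If $R'+Q'\ge p+3$, choose admissible $R<R'$ and $Q<Q'$ with $R+Q=p+1$. The left side of (8) is then $O(h^{p+1})$, a contradiction.

For the second part take $R=\lfloor p/2\rfloor+1$ and $Q=p+1-R\le R$. Put $\phi=(t^{R-1},t^R)^T$ and $\psi=(t^{Q-1},t^Q)^T$. Minimize $\psi(t_f)^Tx_1(t_f)+x_2(t_f)$ subject to

$$\dot y=\dot\phi,\qquad\dot x_1=u,\qquad\dot x_2=\tfrac12|u|^2+\tfrac12|v-y|^2-\dot\psi^Tx_1,$$

with $y(t_s)=\phi(t_s)$, $x_1(t_s)=0$ and $x_2(t_s)=0$. The objective equals $\int(\frac12|u|^2+u^T\psi+\frac12|v-\phi|^2)\,dt$, so the solution is $u=-\psi$, $v=\phi$. By (7), the discrete objective is

$$\sum_nb_n\big(\tfrac12|u_n|^2+u_n^T\lambda_n^\psi+\tfrac12|v_n-y_n^\phi|^2\big).$$

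Its only stationary point is $u=-\lambda^\psi$, $v=y^\phi$. By (8), $\max(E_y,E_\lambda)\ge c\,'h^{p-Q+1}=c\,'h^R$. ∎

*Proof of Theorem 1.* We first determine $\gamma$ on the stretches. It is bounded there, because $b_i$ equals $\gamma_i$ times the stepsize. Apply (5) to $(\gamma,\mathbb 1)$ between a cut $m$ inside a stretch and the last index. This gives $\Phi_m(\gamma,\mathbb 1)=1$. If $m$ is at least $s$ places from the ends of the stretch, this equation reads

$$\sum_j\beta_j(\gamma_{m+1+j}-1)=0.$$

Since $\beta$ has no zero in the closed unit disc, there is $\theta<1$ with

$$|\gamma_i-1|\le C\theta^{d(i)}\tag{9}$$

for the indices occurring in these equations, where $d(i)$ is the number of places from $i$ to the upper end of its stretch.

Let $M\ge s$ be a large constant and $x=\lceil ML/h\rceil$. Let $m$ lie $x$ places below the upper end of $S_-$, and let $n$ lie $s$ places above the lower end of $S_+$. For $L_0\le1$ small in terms of $M$, both cuts are at least $s$ places from the ends of their stretches. On the stretches, the solution of (7) is $z_i=\gamma_i\lambda_i^\psi$. Thus (5) gives

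$$\sum_{m<i\le n}b_i\big(\lambda_i^\psi\dot\phi(t_i)+\dot\psi(t_i)y_i^\phi\big)=\Phi_n(\gamma\lambda^\psi,y^\phi)-\Phi_m(\gamma\lambda^\psi,y^\phi).\tag{10}$$

We use (10) for the two pairs $(\psi,\phi)=(t^{Q-1},t^R)$ and $(t^Q,t^{R-1})$. Both have the product $t^p$.

Let $X$ be the left side of (8). We may assume $X\le h^p$, so that $E_yE_\lambda\le X^2L^{1-p}\le X$. All nodes in (10) satisfy $|t_i|\le C_ML$, and $\sum_{m<i\le n}|b_i|\le C_ML$. Replacing $y^\phi,\lambda^\psi$ by $\phi,\psi$ therefore changes (10) by at most $C_MX$.

Next we replace $\gamma$ by $1$. By (9), this changes the flux at $m$ by at most $C\theta^xx^ph^p$, with $C$ independent of $M$. It changes the flux at $n$ by an amount exponentially small in $1/h$. Given $\eta>0$, both changes are below $\eta h^p$ if we take first $M$ large and then $L_0$ small.

The left side of (10) has become $\sum b_i\,p\,t_i^{p-1}$ for both pairs. The right side is given by Lemma 1, whose first term is also the same for both pairs. The sums in (6) equal $(-1)^{Q-1}(Q-1)!\,R!$ and $(-1)^QQ!\,(R-1)!$. Subtracting the two identities gives

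$$|c|\,(p+1)\,(Q-1)!\,(R-1)!\;|\vartheta^p-1|\,h^p\le 2C_MX+4\eta h^p .$$

For small $\eta$ this is (8).

For a starting procedure with $R\ge2$, both polynomials $\phi$ vanish at $t_s$. Then (10) holds with $m=0$ and no flux at $m$. The same argument applies, with $\vartheta^p$ in place of $|\vartheta^p-1|$. ∎

**Remark.** The usual variable-coefficient BDF formulas are exact on $\mathcal P_p$. If the start is exact on $\mathcal P_p$ too, then (8) with $R=p$ and $L=O(h)$ limits their discrete adjoints to order one, however they are rescaled. For $p\ge3$, the choice $R,Q\ge2$ shows that order $p$ for both states and adjoints is impossible whenever $L\to0$. The barrier concerns the sensitivities that enter the discrete gradient. It does not limit post-processed approximations of $\lambda$, nor the multipliers $z$ when $W$ is not diagonal.

## 4 Construction of adjoint-consistent schemes

### 4.1 Grids and statement of the result

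Fix integers $r\ge q\ge1$ and put $p=r+q$. Let $t_s=t_0<\dots<t_N=t_f$ and $h_n=t_{n+1}-t_n$. The indices are divided into blocks $I_k=\{n_{k-1}\le n<n_k\}$, where $0=n_0<\dots<n_K=N$. The length of $I_k$ is $H_k=\sum_{n\in I_k}h_n$. We treat two cases together, with a small parameter $\varepsilon$.

* **Case I.** The formula $\delta$ is of BDF type and has order $p$. Every index is a block, and $(1+\varepsilon)^{-1}\le h_{n+1}/h_n\le1+\varepsilon$.
* **Case II.** The formula is implicit Euler, $\delta=1-\zeta$, whatever the value of $p$. We require $\kappa^{-1}\le H_{k+1}/H_k\le\kappa$ for an arbitrary fixed $\kappa$, and $h_n\le\varepsilon H_k$ for $n\in I_k$. The ratios $h_{n+1}/h_n$ are unrestricted.

Extend the grid to all $n\in\mathbb Z$ by copies of the first and last blocks. Let $\bar h_n$ be the length of the block containing $n$, and put

$$H=\max_n\bar h_n,\qquad H_{\rm e}=\bar h_0+\bar h_N .$$

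We write $j\sim n$ if the blocks of $j$ and $n$ are at most a fixed number apart. In this section that number and the constants $C$ depend only on $\delta,r,q,\kappa$, and both may grow from line to line. Put

$$\|\phi\|_n=\max_{|t-t_n|\le\bar h_n}|\phi(t)|,\qquad [y]_n=\sum_{j\sim n}\frac{h_j}{\bar h_n}|y_j| .$$

On $\mathcal P_p$ the norms $\|\cdot\|_j$ with $j\sim n$ are uniformly equivalent. Linear and bilinear forms with index $n$ are measured with respect to $\|\cdot\|_n$.

Given a lower triangular matrix $A$ with flux $\Phi$, define a lower triangular matrix $B$ and an upper triangular matrix $B^*$ by

$$(By)_n=\Phi_n(\mathbb 1,y),\qquad (B^*z)_n=\Phi_{n-1}(z,\mathbb 1).$$

For $A=A^0$ we get $B=B^0$.

**Theorem 2.** *There is $\varepsilon_0=\varepsilon_0(\delta,r,q,\kappa)>0$ with the following property. On every grid of Case I or II with $\varepsilon\le\varepsilon_0$, there are a lower triangular matrix $A$, weights $w_n$ and linear functionals $\ell_n$ on $\mathcal P_p$ such that:*

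**(a)** *For $\phi\in\mathcal P_r$, $\psi\in\mathcal P_q$ and $\chi\in\mathcal P_p$,*

$$(A\phi)_n=w_n\dot\phi(t_n),\qquad (A^T\psi)_n=-w_n\dot\psi(t_n),\qquad\Phi_n(\psi,\phi)=\ell_n(\psi\phi),\tag{11}$$

$$\ell_n(1)=1,\qquad\ell_n(\chi)-\ell_{n-1}(\chi)=w_n\dot\chi(t_n).\tag{12}$$

**(b)** *We have $a_{ij}=0$ unless $i\sim j$, and*

$$a_{nn}\ge1/C,\qquad\sum_{i>n\ge j}|a_{ij}|\le C,\qquad\|\ell_n\|\le C,\qquad h_n/2\le w_n\le2h_n.$$

**(c)** *The sections of $B$ and $B^*$ with indices $1,\dots,N$ have inverses bounded by $C$ in the maximum norm.*

*In Case I, $A$ has at most $\max(s,p+1)$ subdiagonals. If in addition the nodes $t_j$ with $j\sim n$ are equidistant, then row $n$ of $A$ is that of $A^0$, and $w_n=h_n$.*

We construct the weights first and the matrix second. The proof of the theorem is completed in Section 4.4.

### 4.2 The weights

We use three maps from sequences to polynomials. The map $\Pi_n^-$ has values in $\mathcal P_r$ and uses indices $j\le n$. The maps $\Pi_n^+$ and $\Pi_n^\circ$ have values in $\mathcal P_q$ and $\mathcal P_{p-1}$ and use indices $j\ge n$.

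In Case I they interpolate at the nearest such nodes. In Case II they are least-squares fits with weights $h_j$, on the preceding block for $\Pi_n^-$ and on the following block for the other two. The scaled Gram matrices of these fits are Riemann sums within $O(\varepsilon)$ of a Hilbert matrix. In both cases, therefore, each map $\Pi_n$ reproduces polynomials of its degree, depends only on the block of $n$, and satisfies $\|\Pi_ny\|_n\le C[y]_n$.

Define provisional functionals on $\mathcal P_p$ by

$$\tilde\ell_n(\chi)=\begin{cases}(T(h_nD)\chi)(t_n)+(-1)^q\,c\binom pq^{-1}h_n^p\,\chi^{(p)}&\text{in Case I},\\[2pt] \chi(t_{n+1})&\text{in Case II}.\end{cases}$$

Since $\tilde\ell_n(1)=1$, the formula

$$d_n(\dot\chi)=\tilde\ell_n(\chi)-\tilde\ell_{n-1}(\chi)-h_n\dot\chi(t_n)$$

defines a functional $d_n$ on $\mathcal P_{p-1}$. Write $d_n(\Pi_n^\circ v)=\sum_{j\ge n}\omega_{nj}v_j$ and set

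$$w_j=h_j+\sum_{n\le j}\omega_{nj},\qquad\ell_m(\chi)=\tilde\ell_m(\chi)-\sum_{n\le m<j}\omega_{nj}\dot\chi(t_j).$$

Subtracting consecutive $\ell_m$ and using $\Pi_m^\circ\dot\chi=\dot\chi$ gives (12).

The defects of $A^0$ in the three conditions (11) are

$$\begin{aligned}\sigma_n(\phi)&=w_n\dot\phi(t_n)-(A^0\phi)_n,\\ \tau_n(\psi)&=-w_n\dot\psi(t_n)-((A^0)^T\psi)_n,\\ G_n(\psi,\phi)&=\ell_n(\psi\phi)-\Phi_n^0(\psi,\phi),\end{aligned}$$

for $\phi\in\mathcal P_r$ and $\psi\in\mathcal P_q$. By (5) and (12) they satisfy

$$\psi(t_n)\sigma_n(\phi)-\tau_n(\psi)\phi(t_n)=G_n(\psi,\phi)-G_{n-1}(\psi,\phi).\tag{13}$$

**Lemma 2.** *We have $\|\ell_n\|\le C$ and*

$$|w_n-h_n|\le C\varepsilon h_n,\qquad\|G_n\|\le C\varepsilon,\qquad\|\tau_n\|\le C\varepsilon h_n/\bar h_n .$$

*Moreover, $\|\sigma_n\|\le C\varepsilon$ in Case I, and $\|\sigma_n\|\le C(h_{n-1}+h_n)/\bar h_n$ in Case II.*

*Proof.* *Case I.* On an equidistant grid $d_n=0$, because $(1-e^{-x})T(x)=x$. Hence $w_n=h_n$ and $\ell_n=\tilde\ell_n$. Also $\sigma_n=0$ and $\tau_n=0$, since $\delta$ has order $p$. On $\mathcal P_q\times\mathcal P_r$ only the term $j=q$ survives in the sum in (6), and $(\psi\phi)^{(p)}=\binom pq\psi^{(q)}\phi^{(r)}$. Thus $G_n=0$.

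On a general grid, use the variable $(t-t_n)/h_n$. All quantities are then rational functions of boundedly many stepsize ratios, regular at the point where all ratios equal one. The estimates follow.

*Case II.* Taylor's formula gives $\|d_n\|\le Ch_n^2/\bar h_n$, so $|\omega_{nj}|\le C\varepsilon h_nh_j/\bar h_n$. Summing over a block gives the estimate for $w_n$. Summing over two blocks and using $|\dot\chi(t_j)|\le C\|\chi\|_m/\bar h_m$ for $j\sim m$ gives $\|\ell_m-\tilde\ell_m\|\le C\varepsilon$. The remaining estimates follow from

$$\Phi^0_n(\psi,\phi)=\psi(t_{n+1})\phi(t_n),\qquad\tau_n(\psi)=\psi(t_{n+1})-\psi(t_n)-w_n\dot\psi(t_n),$$

and $\sigma_n(\phi)=w_n\dot\phi(t_n)-\phi(t_n)+\phi(t_{n-1})$. ∎

### 4.3 The matrix

For $\psi\in\mathcal P_q$ and a sequence $y$, put

$$U_n(\psi,y)=\tau_n(\psi)\big(y_n-(\Pi_n^-y)(t_n)\big)+G_{n-1}\big(\psi,\Pi_n^-y-\Pi_{n-1}^-y\big).$$

The last term tests the jump between two local polynomials, as in a discontinuous Galerkin method. We define $A=A^0+\Delta$ by

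$$z^T\Delta y=\sum_n\big[z_n\,\sigma_n(\Pi_n^-y)+U_n(\Pi_n^+z,y)\big].\tag{14}$$

The $n$th summand involves only $z_i$ and $y_j$ with $i\ge n\ge j$ and $i,j\sim n$. Hence $\Delta$ is lower triangular, and $\Delta_{ij}=0$ unless $i\sim j$.

**Lemma 3.** *The matrix $A$ satisfies (11). Moreover,*

$$|((B-B^0)y)_m|\le C\varepsilon[y]_m,\qquad\sum_{i\sim m}\sum_j|\Delta_{ij}|\le C.\tag{15}$$

*In Case I the last bound improves to $C\varepsilon$.*

*Proof.* For $\phi\in\mathcal P_r$ we have $U_n(\cdot,\phi)=0$. Thus $(\Delta\phi)_n=\sigma_n(\phi)$, which is the first identity in (11).

Now let $y$ have finite support and let $\psi\in\mathcal P_q$. Equation (13) with $\phi=\Pi_n^-y$ gives

$$\psi(t_n)\sigma_n(\Pi_n^-y)+U_n(\psi,y)=\tau_n(\psi)y_n+G_n(\psi,\Pi_n^-y)-G_{n-1}(\psi,\Pi_{n-1}^-y).\tag{16}$$

Summing over all $n$ yields $(\Delta^T\psi)_n=\tau_n(\psi)$, which is the second identity.

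Let $z$ agree with $\psi$ for $n\le m$ and vanish for $n>m$. By (5), the flux of $\Delta$ is

$$\Phi^\Delta_m(\psi,y)=z^T\Delta y-\sum_{n\le m}\tau_n(\psi)y_n.$$

The summands of (14) with $n>m$ vanish. Summing (16) over $n\le m$ therefore gives

$$\Phi_m^\Delta(\psi,y)=G_m(\psi,\Pi_m^-y)+\sum_{n\le m}U_n(\Pi_n^+z-\psi,\,y).\tag{17}$$

Only indices $n\sim m$ contribute, so (17) holds for all sequences $y$. For $y=\phi\in\mathcal P_r$ it reads $\Phi^\Delta_m(\psi,\phi)=G_m(\psi,\phi)$, which is the third identity.

For $\psi=1$, the left side of (17) is $((B-B^0)y)_m$, and $\|\Pi_n^+z-1\|_n\le C$. The jump $\Pi_n^-y-\Pi_{n-1}^-y$ vanishes unless $n$ is the first index of a block. Lemma 2 now gives the first bound in (15). The bounds on the entries of $\Delta$ follow in the same way from (14). ∎

### 4.4 Stability

*Proof of Theorem 2.* Part (a) has been shown. Part (b) follows from Lemmas 2 and 3, with $a_{nn}=\alpha_0+O(\varepsilon)$ in Case I and $a_{nn}=1$ in Case II. In Case I the $n$th summand of (14) involves $i\le n+q$ and $j\ge n-r-1$. It vanishes where the grid is locally equidistant. This gives the last two assertions of the theorem.

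It remains to prove (c). Since $(B^0)^{-1}$ is bounded, the bound for $B^{-1}$ follows from (15) by a Neumann series. Next, (5), (11) and (12) give

$$(Ay)_n=(By)_n-(By)_{n-1},\quad(A^Tz)_n=(B^*z)_n-(B^*z)_{n+1},\quad B\mathbb 1=B^*\mathbb 1=\mathbb 1.\tag{18}$$

With the backward difference matrix $\nabla$, the sections therefore satisfy $A=\nabla B=(B^*)^T\nabla$. It follows that $\|(B^*)^{-1}\|_\infty=\|\nabla B^{-1}\nabla^{-1}\|_1$. So it suffices to prove

$$\|\nabla y\|_1\le C\|\nabla g\|_1,\qquad g=By,$$

for sequences $(y_n)_{n\le N}$ that vanish for $n\le0$.

In Case I, $\Delta$ is banded, annihilates constants and has entries $O(\varepsilon)$. Hence $\|\Delta y\|_1\le C\varepsilon\|\nabla y\|_1$. The claim follows from $B^0\nabla y=\nabla g-\Delta y$.

In Case II, let $V(y)$ be the sum over $k$ of the oscillation of $y$ on $(I_{k-1}\cup I_k)\cap\{n\le N\}$. The matrices $B-I$ and $\Delta$ are lower triangular and annihilate constants. So (15) gives

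$$V((B-I)y)\le C\varepsilon V(y),\qquad\|\Delta y\|_1\le CV(y).$$

For small $\varepsilon$, the first inequality yields $V(y)\le2V(g)\le4\|\nabla g\|_1$. The claim follows from the second and $\nabla y=\nabla g-\Delta y$. ∎

In Case II, earlier blocks enter (14) only through polynomial moments, which can be accumulated during the integration. Apart from the implicit solve, a step therefore costs a number of vector operations that depends only on $p$.

## 5 Convergence of states, discrete adjoints and optimal controls

With $A$ and $w$ from Theorem 2, the scheme is

$$\sum_{j\le n}a_{nj}y_j=w_nf(t_n,y_n)\quad(1\le n\le N),\qquad y_j=y_s\quad(j\le0),\qquad y_{\rm f}=(By)_N.\tag{19}$$

It needs no separate starting procedure. Reverse differentiation gives $\mu_n=w_n\lambda_n$, where

$$\sum_{i\ge n}a_{in}\lambda_i=w_nf_y(t_n,y_n)^T\lambda_n\quad(1\le n\le N),\qquad\lambda_i=J'(y_{\rm f})^T\quad(i>N).$$

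By (18), the two recursions are equivalent to

$$(By)_n=y_s+\sum_{j=1}^nw_jf(t_j,y_j),\qquad(B^*\lambda)_n=J'(y_{\rm f})^T+\sum_{j=n}^Nw_jf_y(t_j,y_j)^T\lambda_j.\tag{20}$$

In particular $b_n=w_n$, so $\lambda_n$ is the discrete adjoint of Section 2.2. From now on $H\le1$, and constants may also depend on the problem.

### 5.1 Initial value problems

**Theorem 3.** *Let $f$ and $J$ be of class $C^{p+1}$ near the solution of (1). For sufficiently small $H$, the scheme (19) has a solution with*

$$\max_n|y_n-y(t_n)|\le C(H^{r+1}+H_{\rm e}),\qquad\max_n|\lambda_n-\lambda(t_n)|\le C(H^{q+1}+H_{\rm e}),$$

$$|y_{\rm f}-y(t_f)|\le C(H^p+H_{\rm e}).$$

*Proof.* Cut off $f$ and $J$ outside a neighbourhood of the solution. The implicit equations are then uniquely solvable for small $H$, and the estimates will show that the cut-off is inactive. Extend $y$ and $\lambda$ beyond $[t_s,t_f]$ by Taylor polynomials of degree $p+1$.

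*Stability.* Theorem 2(c), triangularity and the discrete Gronwall lemma show, for sequences $e$ vanishing for $n\le 0$, that

$$(Be)_n=\rho_n+\sum_{j=1}^nw_jg_j,\quad|g_j|\le C|e_j|\qquad\Longrightarrow\qquad\|e\|_\infty\le C\|\rho\|_\infty.\tag{21}$$

The same holds backwards in time for $B^*$.

*Consistency.* For smooth $\chi$, let $\ell_n(\chi)$ denote $\ell_n$ applied to the Taylor polynomial of degree $p$ at $t_n$. Subtracting this polynomial and using (12), we obtain for $m\le n$ with $m\sim n$

$$\ell_n(\chi)-\ell_m(\chi)=\sum_{m<j\le n}w_j\dot\chi(t_j)+O(\bar h_n^{p+1}).\tag{22}$$

By (11) and Theorem 2(b), the exact solutions satisfy

$$\Phi_n(\mathbb 1,y)=\ell_n(y)+O(H^{r+1}),\qquad\Phi_n(\lambda,\mathbb 1)=\ell_n(\lambda)+O(H^{q+1}).$$

Also $\ell_0(y)=y_s+O(H_{\rm e})$ and $\ell_N(\lambda)=\lambda(t_f)+O(H_{\rm e})$.

Let $\hat y,\hat\lambda$ be the sequences of exact values, except that $\hat y_n=y_s$ for $n\le0$ and $\hat\lambda_n=\lambda(t_f)$ for $n>N$. These modifications change the fluxes by $O(H_{\rm e})$. Summing (22) over blocks gives

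$$\begin{aligned}(B\hat y)_n&=y_s+\sum_{j=1}^nw_j\dot y(t_j)+O(H^{r+1}+H_{\rm e}),\\(B^*\hat\lambda)_n&=\lambda(t_f)-\sum_{j=n}^Nw_j\dot\lambda(t_j)+O(H^{q+1}+H_{\rm e}).\end{aligned}\tag{23}$$

These estimates hold in any vector norm, with constants proportional to the corresponding $C^{p+1}$ norms of $y$ and $\lambda$.

*States.* By (20), (21) and (23), $e_n=y_n-y(t_n)=O(\eta)$, where $\eta=H^{r+1}+H_{\rm e}$.

*Final state.* Write $y^h=(y_n)$. For vector-valued $\psi$ of degree at most $q$ and $0\le n\le N$, put

$$\Theta_n(\psi)=\Phi_n(\psi,y^h)-\ell_n(\psi^Ty).$$

Subtract the Taylor polynomial of $y$ of degree $r$ at $t_n$ from both $y^h$ and $y$. By (11) this does not change $\Theta_n$, so $|\Theta_n(\psi)|\le C\eta\|\psi\|_n$.

Let $\psi_k$ be the Taylor polynomial of $\lambda$ of degree $q$ at $t_{n_k}$. By (5), (11) and (22),

$$\begin{aligned}\Theta_{n_k}(\psi_k)-\Theta_{n_{k-1}}(\psi_k)=\sum_{n_{k-1}<j\le n_k}w_j\Big[&\psi_k(t_j)^T\big(f(t_j,y_j)-f(t_j,y(t_j))\big)\\&+\dot\psi_k(t_j)^Te_j\Big]+O(H_k^{p+1}).\end{aligned}$$

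By (2), each bracket is $O(\eta^2+H^q\eta)$. Moreover, $\|\psi_k-\psi_{k+1}\|_{n_k}\le CH_k^{q+1}$. Summing over $k$ and using $2r\ge p$ gives

$$\Theta_N(\psi_K)-\Theta_0(\psi_1)=O(\eta^2+H^q\eta+H^p)=O(H^p+H_{\rm e}).$$

Here $\Theta_0(\psi_1)=O(H_{\rm e})$ and $\Theta_N(\psi_K)=\lambda(t_f)^T(y_{\rm f}-y(t_f))+O(H_{\rm e})$. Taking the coordinate functions for $J$ proves the bound for $y_{\rm f}$.

*Adjoints.* The coefficients and the terminal value in the second equation of (20) differ from the exact ones by $O(\eta)$. Since $r\ge q$, the second line of (23) and the backward form of (21) finish the proof. ∎

### 5.2 Optimal control problems

We now minimize $J(y(t_f))$ subject to $\dot y=f(t,y,u)$ and $y(t_s)=y_s$, without constraints on $u$. Let $\mathcal H=\lambda^Tf$. Let $(y^*,u^*,\lambda^*)$ satisfy the state equation, the adjoint equation and $\mathcal H_u=0$.

As in [4], we assume smoothness and coercivity. The functions $f$, $J$ and $u^*$ are of class $C^{p+1}$. For some $c_1>0$ we have $\mathcal H_{uu}\ge c_1I$ along the solution, and

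$$\xi(t_f)^TJ''\xi(t_f)+\int_{t_s}^{t_f}\big(\xi^T\mathcal H_{yy}\xi+2\xi^T\mathcal H_{yu}v+v^T\mathcal H_{uu}v\big)\,dt\ \ge\ c_1\|v\|_{L^2}^2\tag{24}$$

whenever $\dot\xi=f_y\xi+f_uv$ and $\xi(t_s)=0$. The discrete problem is to minimize $j(u)=J(y_{\rm f})$ over $u_1,\dots,u_N$, with $f(t_n,y_n,u_n)$ in (19).

**Theorem 4.** *Under these assumptions and for sufficiently small $H$, the discrete problem has a strict local minimizer with*

$$\max_n\big(|u_n-u^*(t_n)|+|y_n-y^*(t_n)|+|\lambda_n-\lambda^*(t_n)|\big)\le C(H^{q+1}+H_{\rm e}),$$

$$|J(y_{\rm f})-J(y^*(t_f))|\le C\big(H^{\min(p,\,2q+2)}+H_{\rm e}\big).$$

*Proof.* Cut off $f$ and $J$ as before. Put $\hat u_n=u^*(t_n)$ and $\eta=H^{q+1}+H_{\rm e}$. The gradient of $j$ for the scalar product $\langle u,v\rangle_w=\sum_n w_nu_n^Tv_n$ is

$$\Gamma(u)_n=\mathcal H_u(t_n,y_n,u_n,\lambda_n)^T.$$

Theorem 3, applied to $f(t,y,u^*(t))$, gives

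$$\|\Gamma(\hat u)\|_\infty\le C\eta,\qquad j(\hat u)=J(y^*(t_f))+O(H^p+H_{\rm e}).\tag{25}$$

Differentiate (20) with respect to $u$ and apply (21). This shows that $y$, $\lambda$ and hence $\Gamma$ have uniformly bounded first and second derivatives in the maximum norm. It also shows that the derivatives of $y$ and $\lambda$ in a direction $v$ are $O(\|v\|_w)$ in the maximum norm. Thus

$$(\Gamma'(u)v)_n=\mathcal H_{uu}v_n+O(\|v\|_w).\tag{26}$$

We claim that, for small $H$,

$$\langle\Gamma'(u)v,v\rangle_w\ge\tfrac12c_1\|v\|_w^2\qquad\text{if }\|u-\hat u\|_\infty\le H^{1/2}.\tag{27}$$

The left side is the Hessian of the discrete Lagrangian on the solution $\xi^h$ of the linearized scheme. It is the form in (24), with $\sum_n w_n$ in place of the integral, $(B\xi^h)_N$ in place of $\xi(t_f)$, and coefficients perturbed by $O(H^{1/2})$.

By (12) with $\chi=t$, we have $\sum_{j=1}^nw_j=t_n-t_s+O(H)$. Hence there is a partition $t_s=\tilde t_0<\dots<\tilde t_N=t_f$ with

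$$\tilde t_n-\tilde t_{n-1}=\varrho\,w_n,\qquad\varrho=1+O(H),\qquad\tilde t_n=t_n+O(H).$$

Regard $v$ as a step function on this partition, and let $\xi$ be the corresponding continuous linearized state. It satisfies $|\xi(t)-\xi(t')|\le C|t-t'|^{1/2}\|v\|_w$. The matrix $B$ is bounded and local and reproduces constants. So the values $\xi(\tilde t_n)$ satisfy the linearization of the first equation in (20) up to $O(H^{1/2})\|v\|_w$. By (21),

$$\max_n|\xi_n^h-\xi(\tilde t_n)|\le CH^{1/2}\|v\|_w.$$

The discrete and continuous quadratic forms thus differ by $O(H^{1/2})\|v\|_w^2$, which proves (27).

If $\Gamma'(\hat u)v=g$, then (27) gives $\|v\|_w\le C\|g\|_\infty$, and (26) then gives $\|v\|_\infty\le C\|g\|_\infty$. Together with (25), this shows that $u\mapsto u-\Gamma'(\hat u)^{-1}\Gamma(u)$ is a contraction of a maximum-norm ball of radius $C\eta$ about $\hat u$. Since $\eta\le3H$, its fixed point is a strict local minimizer by (27). The bounds for $y_n$ and $\lambda_n$ follow from Theorem 3 and Lipschitz continuity. Finally, $j(\hat u)-j(u)=O(\eta^2)$ at the minimizer, and (25) gives the bound for the optimal value. ∎

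**Corollary 2.** *Let $h=\max_n h_n$ be small, and let the problems satisfy the assumptions of Theorems 3 and 4, respectively.*

1. *Let $2\le p\le6$ and $q=\lfloor p/2\rfloor$, and let $\delta$ be BDF$p$. On Case I grids with $\varepsilon\le\varepsilon_0$ and $H_{\rm e}=O(h^p)$, the scheme (19) has the orders listed in Section 1. Both bounds of Corollary 1 for a change of stepsize are therefore attained.*
2. *Let $\nu\ge2$ be an integer. Every grid can be refined by $O(\log(1/h))$ nodes, all within distance $O(h)$ of its ends, so that a scheme (19) has errors $O(h^\nu)$ in states, discrete adjoints and optimal controls. The error of the optimal value is $O(h^{2\nu-2})$. The constants do not depend on the grid.*

*Proof.* The orders in the first part follow from Theorems 3 and 4. Geometric grading achieves $H_{\rm e}=O(h^p)$ with $O(\log(1/h))$ additional steps. If the rest of the grid consists of two equidistant parts with stepsizes in the ratio $1+\varepsilon_0$, the scheme satisfies the hypotheses of Corollary 1. Its orders add up to $(r+1)+(q+1)=p+2$, and its control order is $\lfloor p/2\rfloor+1$.

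For the second part use Case II with $r=q=\nu-1$, $\kappa=6$ and $\varepsilon=\varepsilon_0$. Group the steps into blocks of lengths between $h/\varepsilon$ and $3h/\varepsilon$. Bisect the outermost block at each end repeatedly, until its length is at most $h^p$. Insert $\lceil1/\varepsilon\rceil$ equidistant nodes into each new block. This is a Case II grid with $H=O(h)$ and $H_{\rm e}=O(h^p)$, so Theorems 3 and 4 apply. ∎

### 5.3 Stiff linear problems

Let $\mathcal L$ be a symmetric positive definite matrix. Put

$$|v|_\pm=|\mathcal L^{\pm1/2}v|,\qquad\|y\|_\pm^2=\sum_{n=1}^Nw_n|y_n|_\pm^2,\qquad W=\operatorname{diag}(w_n).$$

**Theorem 5.** *After decreasing $\varepsilon_0$, the following holds in Cases I and II. Neither $\varepsilon_0$ nor the constants depend on $\mathcal L$ or its dimension.*

1. *The solution of $Ay+W\mathcal Ly=Wg$ on $1\le n\le N$, with $y_n=0$ for $n\le0$, satisfies $\|y\|_+\le C\|g\|_-$. The same estimate holds for the transposed scheme.*
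2. *Minimize $\frac12\int(|\mathcal Ey-y_{\rm d}|^2+|u|^2)\,dt$ subject to $\dot y+\mathcal Ly=\mathcal Gu$ and $y(t_s)=y_s$, treating the integral as an additional state. Assume $\|\mathcal E\mathcal L^{-1/2}\|\le C_0$, $\|\mathcal L^{-1/2}\mathcal G\|\le C_0$, and $y^*,\lambda^*\in C^{p+1}$. Then the discrete minimizer satisfies*

$$\|u-\hat u\|_w\le C(H^{q+1}+H_{\rm e})\max_{i\le p+1}\max_t\big(|D^iy^*(t)|_++|D^i\lambda^*(t)|_+\big).$$

*Proof.* Each step is solvable because $a_{nn}>0$. Put $x=(B^0)^{-1}By$. By (15) and the Cauchy–Schwarz inequality, $B-B^0$ has norm $O(\varepsilon)$ with respect to $\|\cdot\|_+$. The matrix $(B^0)^{-1}$ is bounded in this norm. In Case II it is the identity, and in Case I its entries decay geometrically while $w_{n+1}/w_n=1+O(\varepsilon)$. Hence $\|x-y\|_+\le C\varepsilon\|y\|_+$, and

$$A^0x+W\mathcal Lx=Wg',\qquad g'=g+\mathcal L(x-y).$$

It suffices to prove $\|x\|_+\le C\|g'\|_-$, since the terms with $\varepsilon$ can then be absorbed. In Case II this follows by testing with $x$.

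In Case I we use a variant of the multiplier technique [12]. Continue the recursion for $n>N$ with $g'_n=0$, and take norms over all $n$. The weights are eventually constant, so $x$ decays geometrically by (3). There is $C_1$ with

$$\operatorname{Re}\delta+C_1(\operatorname{Im}\delta)^2\ge0\quad\text{on }|\zeta|=1.$$

Near $\zeta=1$ this follows from $\delta(e^{-i\varphi})=i\varphi+O(\varphi^3)$, and elsewhere from (3) and compactness.

Put $Z=\frac12C_1(A^0-(A^0)^T)$ and test with $x+Zx$. By Parseval's identity, $\langle A^0x,x+Zx\rangle\ge0$. Since $Z$ is banded and skew-symmetric,

$$\langle W\mathcal Lx,Zx\rangle=\tfrac12\langle(WZ-ZW)\mathcal L^{1/2}x,\mathcal L^{1/2}x\rangle=O(\varepsilon)\|x\|_+^2.$$

Therefore $(1-C\varepsilon)\|x\|_+^2\le C\|g'\|_-\|x\|_+$, as required. The solution operator of the transposed scheme is the adjoint of $g\mapsto y$ with respect to $\langle\cdot,\cdot\rangle_w$, so it has the same bound.

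For the second part, let $y^h,\lambda^h$ be the discrete state and adjoint for the control $\hat u$. Let $\rho$ be the remainder in the first line of (23). Then $e=y^h-\hat y+B^{-1}\rho$ solves

$$Ae+W\mathcal Le=W\mathcal LB^{-1}\rho.$$

The first part and Theorem 2(c) give $\|y^h-\hat y\|_+\le C\max_n|\rho_n|_+$. The same argument with $B^*$ bounds $\|\lambda^h-\hat\lambda\|_+$ by the second remainder in (23) and by $\|\mathcal E^T\mathcal E(y^h-\hat y)\|_-\le C_0^2\|y^h-\hat y\|_+$. The Hessian of the discrete objective is at least the identity, and $u^*=-\mathcal G^T\lambda^*$. Hence

$$\|u-\hat u\|_w\le\|\hat u+\mathcal G^T\lambda^h\|_w\le C_0\|\lambda^h-\hat\lambda\|_+,$$

and (23) in the norm $|\cdot|_+$ completes the proof. ∎

## 6 A second-order scheme in closed form

For $r=q=1$, a scheme with the properties (a)–(c) of Theorem 2 can be written down directly, with an explicit range of stepsize ratios. Put

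$$(By)_n=y_n+e_n(y_n-y_{n-1})+g_n(y_{n-1}-y_{n-2}),$$

and solve $(By)_n-(By)_{n-1}=w_nf(t_n,y_n)$, where

$$e_n=\frac{h_{n-1}^2+2h_n^2-h_{n+1}^2}{4h_{n-1}h_n},\qquad g_n=\frac{h_n^2-h_{n-1}^2}{4h_{n-2}h_n},$$

$$w_n=\frac14\Big(h_{n-1}+3h_n+\frac{h_n^2}{h_{n-1}}-\frac{h_{n+1}^2}{h_n}\Big).$$

On an equidistant grid $e_n=\frac12$, $g_n=0$ and $w_n=h$, which is BDF2.

**Proposition.** *If all stepsize ratios lie in $[1/\sqrt2,\sqrt2]$, then Theorems 3 and 4 hold for this scheme with $r=q=1$. All errors are thus $O(h^2+h_0+h_{N-1})$.*

*Proof.* The proofs of those theorems use only (a)–(c), which we verify with single indices as blocks. Summation by parts gives

$$(B^*z)_n=z_n-e_n(z_{n+1}-z_n)-g_{n+1}(z_{n+2}-z_{n+1}).$$

Inserting the coefficients shows that

$$(Bt)_n=(B^*t)_{n+1}=m_n:=t_n+\frac{3h_n^2-h_{n+1}^2}{4h_n},\qquad w_n=m_n-m_{n-1}.$$

Define $\ell_n(1)=1$, $\ell_n(t)=m_n$ and $\ell_n(t^2)=\Phi_n(t,t)$. Then (11) holds, and (12) follows from (5).

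The bound on the ratios gives $0<e_n\le C$ and $|g_n|\le\frac14$. Since $h_{n-1}+h_n^2/h_{n-1}$ lies between $2h_n$ and $3h_n$, it also gives $\frac34h_n\le w_n\le\frac32h_n$. This yields (b). Both $B$ and $B^*$ are diagonally dominant by rows with margin at least $\frac12$, which yields (c). ∎

## 7 Summary and outlook

The flux of a formula of BDF type of order $p$ contains a term proportional to $h^p$. A scheme that is too accurate for both states and adjoints would have to conserve this term, and so could not change its stepsize. This limits optimal controls to order $\lfloor p/2\rfloor+1$ when the change takes boundedly many steps. Up to that limit, the term can be absorbed into the weights, and the correction (14) then produces a stable scheme with a convergent discrete adjoint. Applied to the implicit Euler method, the same correction gives every order on every grid that has been refined at its ends.

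The coefficients of a step depend on nodes a bounded number of blocks ahead. This is harmless when the grid is frozen during differentiation, but an online stepsize controller would have to plan ahead. The threshold $\varepsilon_0$ has not been quantified, apart from the scheme of Section 6, and no numerical experiments have been carried out. Practical ranges of stepsize ratios for $p\ge3$, and extensions to constrained control problems and nonlinear stiff equations, remain open.
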